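# Posterior Scale Spaces for Edge Detection in One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pollak showed that a nonlinear diffusion which only erases edges passes through a most probable binary segmentation of a 1-D signal for each value of the penalty $\lambda$ per edge. We show that the entire posterior distribution can be followed in the same way. For two classes and any signal of length $N$, an explicit random region merging process never creates or moves an edge, and is an exact posterior sample at each time $\lambda\ge0$. Its trajectory on $[0,\Lambda]$ can be drawn in $O(N(1+\Lambda))$ expected operations of real arithmetic. Nested exact samples of the edge set also exist for any number of ordered classes, provided that the likelihoods are log-concave in the class and that every edge joins adjacent classes. Neither proviso can be dropped. For two classes on a general graph, nested exact samples exist for all data if and only if no vertex has more than two neighbors.

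## ■ 1 Introduction.

A basic demand on a multiscale description of a signal is that no new edges appear as the scale becomes coarser. In 1-D, this demand is compatible with statistical optimality. Pollak [1] proved that a stabilized inverse diffusion equation (SIDE), implemented by region merging, finds an optimal binary segmentation for every penalty $\lambda$ per edge, and does so by erasing edges only. The same nesting was later established for total variation denoising [2, 3], most recently for data of unbounded variation [4].

Each of these results follows one estimate per scale, the mode of a posterior distribution. To express uncertainty about the edges, one draws samples from the posterior instead. Samples drawn separately at different scales, however, do not form a hierarchy. This leads to the question:

> *Can a random process which only erases edges be an exact sample from the posterior at every scale?* (∗)

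If it can, then the posterior probability of any statement asserting the presence of edges must decrease with $\lambda$. Even this consequence is not evident. A larger penalty may favor an edge by suppressing its competitors, and in 2-D it sometimes does. For the process to be useful, we also need to know:

> *Can it be simulated about as quickly as the deterministic diffusion?* (∗∗)

To our knowledge, neither question has been treated in the literature. Exact samplers for change-point models handle one prior at a time [5, 6], or produce samples with prescribed numbers of segments which are not nested [7]. The closest idea is the omnithermal sampling of Propp and Wilson [8], which covers all temperatures of a ferromagnet at once. There the nested objects are random-cluster bonds, and there are no data pulling different sites towards different labels. Monotonicity in a scale parameter has also been proved for partitions generated by random forests on special graphs [9, 10]. General theorems of this type assume independence [11], positive association, or strong negative dependence [12]. Posterior edges satisfy none of these assumptions in general (Example 2).

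In Section 3, we answer (∗) for two classes with an explicit Markov process, and give a version with a prescribed number of edges. We then answer (∗∗): all penalties up to a constant multiple of $\log N$ are covered in $O(N\log N)$ expected operations, whatever the data. In Section 4, we answer (∗) for any number of ordered classes, with log-concave likelihoods and changes between adjacent classes. That proof uses a different method and gives existence only. In Section 5, we show that the edge counts of the random process and of the SIDE agree, with high probability, up to a time shift of order $\log N$. Section 6 determines what remains true in 2-D.

## ■ 2 Background and Notation.

We begin with two classes, in the setting of [1]. The observations $y_1,\dots,y_N$, $N\ge2$, are independent given their classes. The signal $\mathbf u^0\in\mathbb R^N$ consists of their log-likelihood ratios for class 1 against class 0.

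**Definition 1.** A **hypothesis** is a vector $\mathbf h\in\{0,1\}^N$. Its set of **edges** is $S(\mathbf h)=\{g: h_g\ne h_{g+1}\}$, and $\nu(\mathbf h)=|S(\mathbf h)|$. The **posterior at scale** $\lambda\ge0$ is

$$\pi_\lambda(\mathbf h)\propto\exp\{\mathbf h^T\mathbf u^0-\lambda\nu(\mathbf h)\}.\quad\blacksquare\tag{1}$$

The prior behind (1) is the symmetric Markov chain which changes class with probability $1/(1+e^\lambda)$ at each step. By [1, Proposition 4.6], the region merging implementation of the SIDE, with stopping threshold $\lambda$, returns a maximizer of $\pi_\lambda$. Throughout, the data are fixed and arbitrary. Differentiating (1) gives, for any function $F$,

$$\frac{d}{d\lambda}E_\lambda F=-\operatorname{Cov}_\lambda(F,\nu).\tag{2}$$

**Definition 2.** A **posterior scale space** is a random vector of erasure times $\tau_g\in[0,\infty]$ such that, for every $\lambda\ge0$, the set $\{g:\tau_g>\lambda\}$ has the distribution of $S(\mathbf h)$ under $\pi_\lambda$. ■

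**Definition 3.** The **ends** of an interval of samples $I=[i,j]$ are the locations $i-1$ (if $i>1$) and $j$ (if $j<N$). Their number is denoted by $\rho_I$. We write $\mathbf h^I$ for $\mathbf h$ with all the labels in $I$ reversed. The interval is **removable** for $\mathbf h$ if $\rho_I\ge1$ and all its ends are edges of $\mathbf h$.

For two hypotheses, $\mathcal D(\mathbf h,\mathbf h')$ is the set of maximal intervals on which they disagree. The set $\mathcal R(\mathbf h,\mathbf h')$ consists of those members of $\mathcal D(\mathbf h,\mathbf h')$ which are removable for $\mathbf h$. ■

Reversing a removable interval erases its ends and leaves all other edge locations unchanged.

**Example 1.** *Illustration of Definition 3.* Let

$$\mathbf h=(0,1,0,1,1,0,0)^T,\qquad \mathbf h'=(0,0,1,1,0,0,1)^T.$$

The edge sets are $\{1,2,3,5\}$ and $\{2,4,6\}$. The hypotheses disagree on $[2,3]$, $[5,5]$ and $[7,7]$. The first interval is removable for $\mathbf h$, the last for $\mathbf h'$, and the middle one for neither. Reversing $[2,3]$ in $\mathbf h$ erases the edges at 1 and 3. The edge at 2 stays in place, although its direction changes. ■

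## ■ 3 Region Merging as a Sampler of the Posterior.

In the following process, each edge is challenged from time to time by an independent posterior sample.

1. **Initialize.** Set $\lambda=0$. Draw the labels independently, with $\Pr(h_i=1)=1/(1+e^{-u_i^0})$.
2. **Wait.** Each edge of $\mathbf h$ carries a Poisson clock of rate one. Advance $\lambda$ to the next ring, and let $g$ be the edge that rang.
3. **Challenge.** Draw a new independent $\mathbf h'$ from $\pi_\lambda$. If $g$ is an edge of $\mathbf h'$, go to step 2. Otherwise, $g$ is an end of exactly one interval $I\in\mathcal D(\mathbf h,\mathbf h')$.
4. **Merge.** If $I$ is removable for $\mathbf h$, replace $\mathbf h$ with $\mathbf h^I$. Go to step 2. ■

Let $\mathbf H_\lambda$ be the state at time $\lambda$, taken to be right-continuous.

**Proposition 1.** *For every $\mathbf u^0\in\mathbb R^N$ and every $\lambda\ge0$, the distribution of $\mathbf H_\lambda$ is $\pi_\lambda$. The set $S(\mathbf H_\lambda)$ is non-increasing in $\lambda$, so the process is a posterior scale space.*

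The proof exchanges two configurations on a component of their disagreement. This device is familiar from disagreement percolation [13] and cluster Monte Carlo methods [14].

**Lemma 1.** *The locations which are edges of exactly one of $\mathbf h,\mathbf h'$ are the ends of the intervals in $\mathcal D(\mathbf h,\mathbf h')$, and no two of these intervals share an end. For $I\in\mathcal D(\mathbf h,\mathbf h')$, the exchange $(\mathbf h,\mathbf h')\mapsto(\mathbf h^I,\mathbf h'^I)$ preserves both $\mathcal D$ and $\pi_\lambda(\mathbf h)\pi_\lambda(\mathbf h')$. Its only effect on the edge sets is to pass each end of $I$ to the other hypothesis.*

**Proof.** The location $g$ is an edge of exactly one hypothesis if and only if they disagree at exactly one of the samples $g,g+1$. This gives the first assertion. Reversing $I$ changes the status of its ends and of no other location. The exchange therefore preserves $\nu(\mathbf h)+\nu(\mathbf h')$. It also preserves $\mathbf h+\mathbf h'$, and hence $\mathcal D$ and the product of the weights (1). ■

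**Proof of Proposition 1.** Common edges cancel in $\nu(\mathbf h)-\nu(\mathbf h')$, as do intervals with one end in each hypothesis. Thus,

$$\nu(\mathbf h)-\nu(\mathbf h')=\sum_{I\in\mathcal R(\mathbf h,\mathbf h')}\rho_I-\sum_{I\in\mathcal R(\mathbf h',\mathbf h)}\rho_I.\tag{3}$$

Let $\mathbf h,\mathbf h'$ be independent with distribution $\pi_\lambda$. For a fixed $I$, the exchange is a weight-preserving bijection between the events $\{I\in\mathcal R(\mathbf h',\mathbf h)\}$ and $\{I\in\mathcal R(\mathbf h,\mathbf h')\}$. Hence, for any $F$,

$$E\big[F(\mathbf h)\,1\{I\in\mathcal R(\mathbf h',\mathbf h)\}\big]=E\big[F(\mathbf h^I)\,1\{I\in\mathcal R(\mathbf h,\mathbf h')\}\big].$$

Since $\operatorname{Cov}_\lambda(F,\nu)=E[F(\mathbf h)(\nu(\mathbf h)-\nu(\mathbf h'))]$, Equations (2) and (3) yield

$$\frac{d}{d\lambda}E_\lambda F=E\sum_{I\in\mathcal R(\mathbf h,\mathbf h')}\rho_I\,\big(F(\mathbf h^I)-F(\mathbf h)\big).\tag{4}$$

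In the process, the reversal of a removable interval $I$ can be triggered by any of its $\rho_I$ ends. It therefore occurs at the rate $\rho_I\,\pi_\lambda\{\mathbf h':I\in\mathcal D(\mathbf h,\mathbf h')\}$. So (4) says that $\pi_\lambda$ solves the forward Kolmogorov equation of the process. This is a finite linear system with continuous coefficients, and step 1 draws from $\pi_0$. Uniqueness of the solution proves the first claim. The second holds because only removable intervals are reversed. ■

**Example 2.** *Why directions must be allowed to change.* Take $\mathbf u^0=(-M,0,0,M)^T$ with $M\to\infty$, and put $w=e^{-2\lambda}$. The hypotheses 0001, 0011 and 0111 each have probability $1/(3+w)$, and 0101 has probability $w/(3+w)$. The process goes from 0101 to each of the other three at the rate $2/(3+w)$. The probability of an *upward* edge at 2 increases with $\lambda$, so no process can preserve the directions of edges as well as their locations.

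The edge indicators in this example are negatively correlated for $\lambda>0$. For $\mathbf u^0=(M,0,M)^T$, on the other hand, the two indicators become equal as $M\to\infty$. ■

### ■ 3.1 A Prescribed Number of Edges.

The SIDE can also be stopped according to the number of remaining edges, and this has a posterior counterpart. Fix the first label $h_1$. Let $\mu_k$ be the posterior given this label and given $\nu(\mathbf h)=k$. It does not depend on $\lambda$.

**Proposition 2.** *Let $0\le k\le N-3$, and let $\mathbf h\sim\mu_{k+2}$ and $\mathbf h'\sim\mu_k$ be independent. Choose $I$ uniformly from $\mathcal R(\mathbf h,\mathbf h')$. Then $\mathbf h^I\sim\mu_k$.*

**Proof.** The two hypotheses have the same first label and, by parity, the same last label. Every disagreement interval thus has two ends, and (3) gives

$$|\mathcal R(\mathbf h,\mathbf h')|=|\mathcal R(\mathbf h',\mathbf h)|+1\ge1.$$

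Consider the involution $(\mathbf h,\mathbf h',I)\mapsto(\mathbf h'^I,\mathbf h^I,I)$. The new first and second hypotheses again have $k+2$ and $k$ edges, and the product of their weights is unchanged. Also, $\mathcal R(\mathbf h'^I,\mathbf h^I)=\mathcal R(\mathbf h',\mathbf h)\cup\{I\}$ has the same size as $\mathcal R(\mathbf h,\mathbf h')$. The involution therefore preserves the distribution of the triple, so $\mathbf h^I$ is distributed as $\mathbf h'$. ■

Iteration gives nested exact samples for all edge counts of one parity. Similar exchanges were used in [15] to prove the log-concavity of matching numbers.

### ■ 3.2 A Fast Implementation.

Drawing all of $\mathbf h'$ at each ring would cost up to order $N^2$ operations per unit time. The forward–backward tables cannot simply be reused, because every ring occurs at a new $\lambda$. Step 3, however, needs only a small part of $\mathbf h'$.

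Fix $\mathbf h$, $g$ and $\lambda$. If $g\in S(\mathbf h')$, let $J=[g,g+1]$. Otherwise, let $J$ be the interval $I$ of step 3 together with its neighboring samples. The **outcome** $o$ consists of $J$ and the labels of $\mathbf h'$ on $J$. The possible outcomes partition $\{0,1\}^N$, and each determines the result of step 4.

For the window $B_r=[g-r,g+1+r]\cap[1,N]$, define

$$p_r(o)=\min\pi_\lambda(o\mid\text{labels outside }B_r)\quad\text{if }J\subset B_r,$$

where the minimum is over the outside labels. Set $p_r(o)=0$ otherwise. These numbers are non-decreasing in $r$, and equal $\pi_\lambda(o)$ once $B_r=[1,N]$.

All of them can be computed in $O(r)$ operations. Only the two labels adjacent to the window matter, so there are at most four cases. In each case, one forward–backward pass gives the conditional Markov chain in the window. The probabilities of the outcomes are then running products to the left and to the right of $g$.

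To sample $o$, draw one uniform number $U\in[0,1]$. For $r=1,2,4,\dots$, allot to each outcome a new subinterval of $[0,1]$ of length $p_r(o)-p_{r/2}(o)$, where $p_{1/2}=0$. Stop as soon as $U$ is covered. Each outcome receives total length $\pi_\lambda(o)$, so the sample is exact. Local sampling from worst-case boundary conditions also underlies [16], whose analysis assumes spatial mixing. We need no such assumption.

**Proposition 3.** *Count arithmetic operations on real numbers, comparisons, exponentials, logarithms and uniform random draws at unit cost. There is an absolute constant $C$ such that, for all $\mathbf u^0\in\mathbb R^N$ and $\Lambda\ge0$, this implementation generates $(\mathbf H_\lambda)_{0\le\lambda\le\Lambda}$ in at most $CN(1+\Lambda)$ expected operations.*

**Proof** is in Appendix A. ■

The output is $\mathbf H_0$ and a list of at most $N-1$ timed reversals. Taking $\Lambda=c\log N$, with $c$ fixed, covers all prior change probabilities from $1/2$ down to $N^{-c}$ at expected cost $O(N\log N)$. This matches the worst-case bound in [1] for the deterministic algorithm. The bound holds because large windows are needed only where edges, and hence rings, are rare.

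## ■ 4 Detection Problems with More Than Two Classes.

Now let $h_i\in\{0,\dots,K-1\}$, and require $|h_{g+1}-h_g|\le1$ for all $g$. This models a count which changes by one unit at a time, such as the number of open channels in a membrane. Let $f_i(k)$ be the likelihood of $y_i$ under class $k$, extended by zero to the other integers. With edges defined as before, the posterior is

$$\pi_\lambda(\mathbf h)\propto e^{-\lambda\nu(\mathbf h)}\prod_{i=1}^Nf_i(h_i).\tag{5}$$

We assume that some hypothesis has positive weight. We call $f_i$ **log-concave** if its support is an interval and $f_i(k)^2\ge f_i(k-1)f_i(k+1)$ for all $k$. This holds for equally spaced means in Gaussian noise of fixed variance, and for equally spaced Poisson intensities. For $K=2$ it always holds.

**Proposition 4.** *In the model (5), with any $K\ge2$, suppose that every $f_i$ is log-concave. Then $E_\lambda F(S(\mathbf h))$ is non-increasing in $\lambda$ for every function $F$ which is non-decreasing under inclusion, and a posterior scale space exists.*

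Here are two consequences. The posterior probability that each of several given intervals contains an edge is monotone in $\lambda$, so its range over an interval of priors is found from the two endpoints. Also, for any threshold $\theta$, the Bayes edge maps $\{g:\pi_\lambda(g\in S)>\theta\}$ are nested.

The argument of Section 3 no longer applies, since an exchange may now transfer many edges in both directions. We instead reduce the claim to single edges, and then to an inequality for random walks. Write $e_g=1\{g\in S\}$.

**Lemma 2.** *Let $S$ be a random subset of a finite set, and let $\nu=|S|$. Suppose that $\operatorname{Cov}(e_g,\nu)\ge0$ for all $g$, and that this remains true after conditioning on any possible values of some of the indicators. Then $\operatorname{Cov}(F(S),\nu)\ge0$ for every non-decreasing $F$.*

Induction by conditioning on a well-chosen coordinate is due to Feder and Mihail [17]; see also [18]. Their argument finds that coordinate because $\nu$ is constant. We find it by perturbing $F$.

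**Proof.** Let $A$ be the set of $g$ for which $e_g$ is not almost surely constant. We use induction on $|A|$; the case $A=\emptyset$ is trivial.

Suppose that $\operatorname{Cov}(F,\nu)<0$. Then $\operatorname{Var}\nu>0$, and there is a $c>0$ such that $G=F+c\nu$ satisfies

$$\sum_{g\in A}\operatorname{Cov}(G,e_g)=\operatorname{Cov}(G,\nu)=0.\tag{6}$$

Take any $g\in A$ with $\operatorname{Cov}(G,e_g)\ge0$. Conditioning on $e_g$ gives

$$0=E\operatorname{Cov}(F,\nu\mid e_g)+c\,E\operatorname{Var}(\nu\mid e_g)+\frac{\operatorname{Cov}(G,e_g)\operatorname{Cov}(\nu,e_g)}{\operatorname{Var}e_g}.$$

All three terms are non-negative, the first by induction. Hence the second vanishes, and $\nu=a+be_g$. Here $b>0$, because $\operatorname{Var}\nu>0$ and $\operatorname{Cov}(e_g,\nu)\ge0$. It follows that $\operatorname{Cov}(G,e_g)=0$.

No term of (6) is therefore positive, so all of them are zero, and the argument applies to every $g\in A$. Each of these $e_g$ is the indicator that $\nu$ takes the larger of its two values. Thus $S$ takes just two values, one containing the other. This gives $\operatorname{Cov}(F,\nu)\ge0$, a contradiction. ■

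**Lemma 3.** *Fix step sizes $c_1,\dots,c_{N-1}\in\{0,1,2\}$ and the parity of $\delta_1$. Draw an integer walk with $\delta_{j+1}-\delta_j=\pm c_j$, with probability proportional to $\prod_j\varphi_j(\delta_j)$. Suppose that each $\varphi_j$ is non-negative, even, finitely supported, and non-increasing in $|\delta|$ on the parity class of $\delta_j$. For $c_j=1$, put $\varepsilon_j=\delta_{j+1}-\delta_j$. Then, whenever $c_g=1$,*

$$\sum_{j\ne g:\ c_j=1}\big|E[\varepsilon_g\varepsilon_j]\big|\le1.$$

**Proof** is in Appendix B. ■

**Proof of Proposition 4.** Condition (5) on any possible values of some edge indicators, and let $\mathbf h,\mathbf h'$ be independent samples from the result. With primes referring to $\mathbf h'$,

$$2\operatorname{Cov}(e_g,\nu)=E\Big[(e_g-e_g')\sum_j(e_j-e_j')\Big].\tag{7}$$

Condition further on $\mathbf m=\mathbf h+\mathbf h'$ and on all the sums $e_j+e_j'$. Put $\boldsymbol\delta=\mathbf h-\mathbf h'$ and $D_j=m_{j+1}-m_j$. There are three possibilities for the pair of increments of $\mathbf h$ and $\mathbf h'$ at $j$.

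- If $|D_j|=2$, or if $e_j+e_j'=0$, the increments are equal and $\boldsymbol\delta$ has a step of size 0.
- If $|D_j|=1$, they are $(D_j,0)$ or $(0,D_j)$. Then $\boldsymbol\delta$ has a step $\varepsilon_j=\pm1$, and $e_j-e_j'=D_j\varepsilon_j$.
- If $D_j=0$ and $e_j+e_j'=2$, they are $(1,-1)$ or $(-1,1)$, and $\boldsymbol\delta$ has a step $\pm2$.

In the last two cases, both alternatives are allowed and carry the same penalty. In the first and third cases, $e_j=e_j'$. The conditional weight of $\boldsymbol\delta$ is therefore the product of the factors

$$\varphi_j(\delta_j)=f_j\Big(\frac{m_j+\delta_j}2\Big)f_j\Big(\frac{m_j-\delta_j}2\Big).$$

These are even, and log-concavity makes them non-increasing in $|\delta_j|$.

The conditional expectation of the product in (7) is zero unless $|D_g|=1$. In that case it equals

$$1+\sum_{j\ne g:\ |D_j|=1}D_gD_jE[\varepsilon_g\varepsilon_j],$$

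which is non-negative by Lemma 3. Lemma 2 now gives $\operatorname{Cov}_\lambda(F,\nu)\ge0$. Since (2) holds for (5) as well, the monotonicity follows.

To construct the erasure times, we use Strassen's theorem [19]: if two distributions on a finite partially ordered set are ordered on all non-decreasing functions, they have an ordered coupling. Gluing such couplings gives nested edge sets on the grid $2^{-n}\mathbb Z\cap[0,n]$. Let $\tau^n_g$ be the first grid point at which $g$ is absent, or $\infty$ if there is none.

By compactness, a subsequence of $\tau^n$ converges in distribution to some $\tau\in[0,\infty]^{N-1}$. Since $\pi_\lambda$ is continuous in $\lambda$, the set $\{g:\tau_g>\lambda\}$ has the required distribution whenever $\lambda$ is not an atom of any $\tau_g$. Right-continuity extends this to all $\lambda\ge0$. ■

**Example 3.** *Both assumptions are needed.* Let $K=3$ and $N=4$, and let each $f_i$ be the indicator of a set of classes.

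First take the sets $\{0\},\{0,1\},\{1,2\},\{2\}$, which give log-concave likelihoods, but permit an edge to skip a class. The unique hypothesis with the fewest edges is 0022, and 0112 also has positive weight. The probability of an edge at 2 is thus less than one for every $\lambda$, yet tends to one as $\lambda\to\infty$.

Next forbid skipping, and take the sets $\{1,2\},\{0,2\},\{0,1\},\{0,2\}$, two of which violate log-concavity. The unique hypothesis with the fewest edges is 1000, and 2212 also has positive weight. Monotonicity fails in the same way for the edge at 1. ■

For $K\ge3$, we have not found explicit rates or an analogue of Proposition 3.

## ■ 5 Comparison with the SIDE.

We return to two classes. If $\mathbf u^0$ and $\lambda$ are multiplied by the same large constant, then (1) concentrates on its maximizers. In this sense the SIDE is the strong-signal limit of our process. The following comparison holds at every signal strength. For each $t\ge0$, let $\nu^*(t)$ be the number of edges of a maximizer of $\pi_t$, such as the one found by the SIDE.

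**Proposition 5.** *Let $x\ge0$ and $s=2\log N+x$. For every $\mathbf u^0$, with probability at least $1-5e^{-x}$,*

$$\nu(\mathbf H_\lambda)\ge\nu^*(\lambda+s)\ \text{ for all }\lambda\ge0,\qquad \nu(\mathbf H_\lambda)\le\nu^*(\lambda-s)\ \text{ for all }\lambda\ge s.$$

**Proof.** Let $\mathbf h^*$ be the chosen maximizer of $\pi_t$, and let $I\in\mathcal D(\mathbf h,\mathbf h^*)$. Reversing $I$ cannot increase the weight of $\mathbf h^*$, so Lemma 1 gives $\pi_t(\mathbf h^I)\ge\pi_t(\mathbf h)$. Equivalently,

$$\pi_\lambda(\mathbf h)\le\pi_\lambda(\mathbf h^I)\exp\{-(\lambda-t)(\nu(\mathbf h)-\nu(\mathbf h^I))\}.\tag{8}$$

If $t=\lambda-s$ and $\nu(\mathbf h)>\nu^*(t)$, then (3) provides an $I\in\mathcal R(\mathbf h,\mathbf h^*)$. If $t=\lambda+s$ and $\nu(\mathbf h)<\nu^*(t)$, it provides an $I\in\mathcal R(\mathbf h^*,\mathbf h)$. In both cases, the exponential in (8) is $e^{-s\rho_I}$.

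For fixed $I$, the map $\mathbf h\mapsto\mathbf h^I$ is injective. Summing (8) shows that, at a fixed $\lambda$, each inequality fails with probability at most

$$\sum_{I:\ \rho_I\ge1}e^{-s\rho_I}\le2Ne^{-s}+\tfrac12N^2e^{-2s}\le\frac{5e^{-x}}{2N}.$$

Now fix $k\in\{1,\dots,N-1\}$. The events $\{\nu(\mathbf H_\lambda)\ge k\}$ are nested in $\lambda$. Their union over all $\lambda\ge s$ with $\nu^*(\lambda-s)<k$ therefore obeys the same bound. So does the union of the events $\{\nu(\mathbf H_\lambda)<k\}$ over all $\lambda$ with $\nu^*(\lambda+s)\ge k$. Adding these $2(N-1)$ bounds completes the proof. ■

The order $\log N$ cannot be improved. For $\mathbf u^0=\mathbf 0$, we have $\nu^*(t)=0$ for all $t>0$. The posterior probability of no edges is $(1+e^{-\lambda})^{-(N-1)}$, which remains small until $\lambda$ is close to $\log N$.

## ■ 6 Analysis in 2-D.

Let the pixels be the vertices of a finite simple graph, and call a link an edge of $\mathbf h$ if its two pixels have different binary labels. Then $\nu$ is the total edge length, and (1) and Definition 2 still make sense. The 2-D conjectures of [1] concern optimality among coarsenings of an initial segmentation. For the posterior, one can retain exactness and decreasing edge length, but in general not coarsening.

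**Proposition 6.** *(a) On any finite simple graph, start from $\pi_0$ and reverse each connected set of pixels $C$ at the rate*

$$\big(\nu(\mathbf h)-\nu(\mathbf h^C)\big)_+\ \pi_\lambda\{\mathbf h':C\text{ is a component of }\{i:h_i\ne h_i'\}\}.$$

*The state at time $\lambda$ has distribution $\pi_\lambda$, and every jump reduces $\nu$.*

*(b) A posterior scale space exists for all $\mathbf u^0$ if and only if every pixel has at most two neighbors.*

**Proof.** The links which are edges of exactly one of $\mathbf h,\mathbf h'$ are the boundary links of their disagreement components. Hence $\nu(\mathbf h)-\nu(\mathbf h')$ is the sum of $\nu(\mathbf h)-\nu(\mathbf h^C)$ over these components. The exchange on $C$ preserves the joint weight and changes the sign of the corresponding term. Pairing the negative terms with the positive ones, as in (4), proves (a).

If all degrees are at most two, a connected set has at most two boundary links. Reversing it reduces $\nu$ only if all of them are edges, so the process in (a) only erases edges.

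Conversely, let a pixel have $d\ge3$ neighbors and datum zero. Use data $\pm M$ to force one neighbor to have label 1 and the others label 0. As $M\to\infty$, the probability that the link to the first neighbor is an edge tends to $1/(1+e^{-(d-2)\lambda})$. For large finite $M$, this probability is greater at $\lambda=1$ than at $\lambda=0$, which excludes a posterior scale space. ■

## ■ Appendix A. Proof of Proposition 3.

Fix $\lambda\ge0$, and write $\pi=\pi_\lambda$ and $z=e^{-\lambda}\le1$. For $a<b$, give a labeling of $[a,b]$ the weight $\exp(\sum_{a<n<b}u_n^0h_n)$ times $z$ for each of its edges. Let $M_{xy}$ be the total weight of the labelings with $h_a=x$ and $h_b=y$. Define

$$\kappa(a,b)=\frac{M_{01}M_{10}}{M_{00}M_{11}}.$$

The first lemma shows that influence between two samples is weak when there are likely to be several edges between them.

**Lemma 4.** $0\le1-\kappa(a,b)\le\pi\{|S\cap[a,b-1]|\le1\}$.

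**Proof.** Let $w_x$ be the weight of the constant labeling $x$, and let $\beta_x=w_x/M_{xx}\le1$. Writing $M$ as a product of transfer matrices gives $\det M=(1-z^2)^{b-a}w_0w_1$. Thus $0\le1-\kappa\le\beta_0\beta_1$.

Given $h_a=h_b=y$, the probability of no edge is $\beta_y$. Given $h_a\ne h_b=y$, group the labelings by their first edge. Within a group, replace the labels preceding that edge with $y$. This map is injective, multiplies all the weights by the same factor, and sends the one-edge labeling to the constant labeling. The one-edge labeling therefore carries at least the fraction $\beta_y$ of the weight of its group.

In every case, the conditional probability of at most one edge is at least $\beta_0\beta_1$. ■

Define $L(i)=\sum_{a<i}(1-\kappa(a,i))$ and $L'(j)=\sum_{b>j}(1-\kappa(j,b))$.

**Lemma 5.** $\sum_i\pi(i\in S)L(i)\le7N$ *and* $\sum_i\pi(i\in S)L'(i+1)\le7N$.

**Proof.** By reflection, it suffices to prove the first bound. Let $\mathbf h,\mathbf h'$ be independent samples from $\pi$. Let $X_a$ count the edges $i>a$ of $\mathbf h$ such that $\mathbf h'$ has at most one edge in $[a,i-1]$. By Lemma 4, the sum is at most $\sum_aEX_a$.

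Condition on the class of pairs obtainable from $(\mathbf h,\mathbf h')$ by exchanges. By Lemma 1, the union $S(\mathbf h)\cup S(\mathbf h')$ is then fixed, and each disagreement interval is oriented by an independent fair coin.

If $X_a>m$, the union has at least $m$ elements in $[a,N-1]$, and at most one of the first $m$ is an edge of $\mathbf h'$. Each of them is an edge of $\mathbf h'$ either surely or according to a coin, and each coin governs at most two. We can thus select $n=\lceil m/2\rceil$ of them whose indicators are independent, with means at least $1/2$. Hence $\Pr(X_a>m)\le(n+1)2^{-n}$. Summing over $m\ge0$ gives $EX_a\le7$. ■

We now bound the cost of one challenge. The probability that it continues beyond the window $B_r$ is

$$\gamma_r=\sum_o\big(\pi(o)-p_r(o)\big),$$

which is non-increasing in $r$. Because the windows double, the expected cost is $O(1+\sum_{r\ge1}\gamma_r)$, where the sum is over all positive integers.

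Consider an outcome with $J=[i,j]\subset B_r$. Let $a=g-r-1$ and $b=g+r+2$ be the samples adjacent to the window. Changing the label at $a$ multiplies the weights of the labelings of $J$ by two factors whose ratio is $\kappa(a,i)$. Each conditional probability therefore changes by a factor of at least $\kappa(a,i)$. The same holds at $b$. Since $\pi(o)$ is an average of these conditional probabilities,

$$p_r(o)\ge\kappa(a,i)\,\kappa(j,b)\,\pi(o),$$

where a factor is omitted if $a<1$ or $b>N$.

At most $|J|$ values of $r$ have $J\not\subset B_r$. Using $1-\kappa\kappa'\le(1-\kappa)+(1-\kappa')$ for the others, we obtain

$$\sum_{r\ge1}\gamma_r\le E\big[\,|J|+L(i)+L'(j)\,\big],\tag{9}$$

where the expectation is over $\mathbf h'\sim\pi$.

We sum (9) over $g\in S(\mathbf h)$. By linearity, the same $\mathbf h'$ can be used for all $g$. Each disagreement interval serves at most two edges $g$, so the lengths $|J|$ add up to at most $4N$. Furthermore, $L(1)=0$, and a left endpoint $i>1$ belongs to $S(\mathbf h)\cup S(\mathbf h')$ and occurs for at most two edges $g$.

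By Proposition 1, the current state $\mathbf h$ also has distribution $\pi$. The expected sum of the terms $L(i)$ is therefore at most

$$4\sum_i\pi(i\in S)L(i)\le28N.$$

The terms $L'(j)$ are bounded in the same way.

Since each edge rings at rate one, the expected cost of the challenges per unit time is $O(N)$, uniformly in $\lambda$ and $\mathbf u^0$. A reversal costs no more than the window containing it. The next ring is found in constant time by drawing an exponential variable of rate $\nu(\mathbf h)$ and a uniform entry of an array of the current edges. With position pointers, deletions from this array also take constant time. Integrating over $[0,\Lambda]$ and adding $O(N)$ for the initialization completes the proof. ■

## ■ Appendix B. Proof of Lemma 3.

Fix arbitrary signs $s_j$, and let $R=\sum_{j\ne g:\,c_j=1}s_j\varepsilon_j$. It suffices to prove $|E[\varepsilon_gR]|\le1$.

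Cut the walk at step $g$. For either part, let $\sigma(x)$ be the total weight of its walks which have the value $x$ at the cut. Let $W(x)$ be the same sum, with each walk multiplied by its contribution to $R$. Reflection of the walks shows that $\sigma$ is an even function and $W$ is an odd function.

The pair $(\sigma,W)$ is built from the far end, starting with $(\varphi,0)$. The operations are multiplication of both functions by some $\varphi_j$, a *double step*

$$\sigma'(x)=\sigma(x-2)+\sigma(x+2),\qquad W'(x)=W(x-2)+W(x+2),$$

and a *single step*

$$\begin{aligned}\sigma'(x)&=\sigma(x-1)+\sigma(x+1),\\ W'(x)&=W(x-1)+W(x+1)\pm\big(\sigma(x+1)-\sigma(x-1)\big).\end{aligned}$$

**Invariant inequalities.** For a pair on the even integers, put $\underline\sigma(n)=\min\{\sigma(n-2),\sigma(n)\}$. We claim that, for even $n\ge0$,

$$\sigma(n+4)\le\sigma(n),\qquad|W(n)|\le n\,\underline\sigma(n).\tag{10}$$

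The first inequality implies that $\underline\sigma$ is non-increasing on $n\ge0$.

For a pair on the odd integers, put

$$A(k,l)=W(k)-W(k+2)+\dots\pm W(l),\qquad\Sigma(k,l)=\sigma(k)+\sigma(k+2)+\dots+\sigma(l),$$

with empty sums equal to zero. We claim that, for odd $1\le k\le l$,

$$\sigma(k+2)\le\sigma(k),\qquad|A(k,l)|\le(k-1)\sigma(k)+\Sigma(k,l).\tag{11}$$

In particular, $|W(k)|\le k\sigma(k)$. The initial pair satisfies these claims. We check each operation, noting that the bound on $W(0)=0$ is automatic.

*Multiplication.* Each of (10) and (11) defines a convex cone, and $\varphi_j$ is a non-negative combination of indicators of sets $\{|x|\le r\}$. It thus suffices to consider truncation to such a set. Truncation preserves the inequalities for $\sigma$. It leaves each inequality for $W$ unchanged, makes it trivial, or replaces it with the one for a smaller $l$.

*Double step on the even integers.* We have $\sigma'(n)-\sigma'(n+4)=\sigma(n-2)-\sigma(n+6)\ge0$. For $n\ge2$,

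$$|W'(n)|\le(n-2)\underline\sigma(n-2)+(n+2)\underline\sigma(n+2)\le n\big(\underline\sigma(n-2)+\underline\sigma(n+2)\big).$$

The sum in parentheses is at most both $\sigma'(n-2)$ and $\sigma'(n)$, which gives (10).

*Double step on the odd integers.* Monotonicity is preserved term by term, using $\sigma(-1)=\sigma(1)$. For $k\ge3$,

$$A'(k,l)=A(k-2,l-2)+A(k+2,l+2),$$

and $\Sigma'$ splits in the same way. Then (11) follows from

$$(k-3)\sigma(k-2)+(k+1)\sigma(k+2)\le(k-1)\sigma'(k).$$

For $k=1$, it follows from the identities

$$A'(1,l)=-A(1,l-2)-A(1,l+2),\qquad\Sigma'(1,l)=\Sigma(1,l-2)+\Sigma(1,l+2).$$

*Single step from odd to even.* The function $\sigma'$ is non-increasing on $n\ge0$, so $\underline\sigma'(n)=\sigma'(n)$ for $n\ge2$. For these $n$,

$$|W'(n)|\le(n-1)\sigma(n-1)+(n+1)\sigma(n+1)+\sigma(n-1)-\sigma(n+1)=n\sigma'(n).$$

*Single step from even to odd.* We have $\sigma'(k)-\sigma'(k+2)=\sigma(k-1)-\sigma(k+3)\ge0$. In $A'(k,l)$, the terms involving $W$ telescope to $W(k-1)\pm W(l+1)$. For each of the $(l-k+2)/2$ odd integers $x\in[k,l]$,

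$$|\sigma(x+1)-\sigma(x-1)|=\sigma'(x)-2\underline\sigma(x+1)\le\sigma'(x)-2\underline\sigma(l+1).$$

Consequently,

$$\begin{aligned}|A'(k,l)|&\le(k-1)\underline\sigma(k-1)+(l+1)\underline\sigma(l+1)+\Sigma'(k,l)-(l-k+2)\underline\sigma(l+1)\\&=(k-1)\big(\underline\sigma(k-1)+\underline\sigma(l+1)\big)+\Sigma'(k,l)\\&\le(k-1)\sigma'(k)+\Sigma'(k,l).\end{aligned}$$

This establishes (10) and (11).

**Joining the two parts.** Since $c_g=1$, the two parts have opposite parities at the cut. Call the pair on the odd integers $(\sigma,W)$ and the pair on the even integers $(\theta,V)$. Below, $k$ ranges over the positive odd integers and $n$ over the positive even integers.

By symmetry, the total weight is $2Z$, where

$$Z=\sum_k\sigma(k)\big(\theta(k-1)+\theta(k+1)\big).$$

Similarly,

$$Z\,\big|E[\varepsilon_gR]\big|=\Big|\sum_kW(k)\big(\theta(k+1)-\theta(k-1)\big)+\sum_k\sigma(k)\big(V(k+1)-V(k-1)\big)\Big|.$$

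We sum the second term by parts, using $V(0)=0$, and apply (10) to $V$. Since $\sigma$ is non-increasing, it remains to show that

$$\Big|\sum_kW(k)\big(\theta(k+1)-\theta(k-1)\big)\Big|+\sum_nn\,\underline\theta(n)\big(\sigma(n-1)-\sigma(n+1)\big)\le Z.\tag{12}$$

Write $\theta=\int_0^\infty1\{\theta>t\}\,dt$. The minimum defining $\underline\theta$ commutes with this decomposition. By the triangle inequality, it suffices to prove (12) when $\theta$ is the indicator of a finite non-empty set $Q$ of non-negative even integers. By (10), $Q$ contains $q-4$ whenever it contains $q\ge4$.

If $0\in Q$, then $Q=\{0,2,\dots,b\}\cup\{b+4,b+8,\dots,a\}$ for some $a\ge b$, the second set being empty when $a=b$. If $0\notin Q$, then $Q=\{2,6,\dots,a\}$, and we set $b=0$.

In both cases, $\theta(k+1)-\theta(k-1)$ alternates between $1$ and $-1$ for $b+1\le k\le a+1$, and vanishes for the other $k$. By (11), the first term of (12) is at most

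$$b\,\sigma(b+1)+\Sigma(b+1,a+1).$$

Also, $\underline\theta(n)$ is one for $n\le b$ and zero for $n>b$. The second term therefore equals

$$2\Sigma(1,b-1)-b\,\sigma(b+1).$$

These two expressions add up to $2\Sigma(1,b-1)+\Sigma(b+1,a+1)$, which is $Z$. ■
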